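# A short proof of twin-prime separation by pairs of modular-inverse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof of Weissblat's theorem on a Siamese Graph Isomorphism Network (SiameseGIN) applied to pairs of modular-inverse graphs. The theorem states that the decision score is affine in the isolated-vertex ratios of the two graphs. It also states that, when the two coefficients are equal and negative, twin-prime pairs outrank all other pairs on any range $[N_1,N_2]$ with $N_1>16$ and $N_2<N_1^2/16-2$. Our proof consists of one recursion and one chain of inequalities, and it needs no auxiliary lemmas. It removes the condition $N_1>16$, extends the range to $N_2\le N_1^2/4-2$, and gives an explicit separating threshold.

**Keywords:** twin primes; modular-inverse graphs; graph neural networks; SiameseGIN; logistic regression.

2020 Mathematics Subject Classification. Primary: 68T07; Secondary: 05C90, 11A41.

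## 1 Introduction

A twin-prime pair consists of two primes $n$ and $n+2$. Hardy and Littlewood [1] conjectured an asymptotic formula for the number of such pairs, and Zhang [2] and Maynard [3] proved that some bounded gap between primes occurs infinitely often. A much more elementary question is whether a given learning model can recognize twin-prime pairs on a finite range.

Graph neural networks can be applied to this question once integers are encoded as graphs. A standard architecture is the Graph Isomorphism Network (GIN) of Xu et al. [4]. Like other message-passing networks, it gives equal embeddings to vertices that color refinement cannot distinguish [4, 5]; see also [6, Theorem VIII.1].

Weissblat [7] encoded the pair $(n,n+2)$ by two modular-inverse graphs, a construction from that author's earlier work on primality. The main result there, [7, Theorem 2], determines the score of a SiameseGIN on these graphs and gives conditions under which it ranks the pairs perfectly. Its proof rests on a structural description of the graphs and on three lemmas.

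In this work, we prove that theorem directly from the definitions. Both ideas in the proof are known. The first is that the embedding of a vertex depends only on whether it is isolated. This was observed in [7, Lemma 4] and is a case of the usual induction over an equitable partition; see, for example, [8, Lemma 5.1]. The second is to count the multiples of a small divisor, as in the textbook proof that $\varphi(m)\le m-\sqrt m$ for composite $m$, an inequality usually credited to Sierpiński [9]. The same multiples are counted in [7, Lemma 1], but with the residue $0$ left out. Including it makes their proportion exactly the reciprocal of the divisor, so the estimates used to prove [7, Lemma 2] become unnecessary.

The main contribution is the proof in Section 2.2, which depends only on Section 2.1. Sections 2.3 and 2.4 record two by-products, on unequal coefficients and on the transfer of a validation threshold.

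## 2 Theoretical Analysis

This section fixes the graphs and the model, proves the theorem, and then derives its consequences.

### 2.1 Definitions

The setting is that of [7]. For an integer $m\ge2$, the modular-inverse graph $G_m$ has vertices $0,1,\dots,m-1$. The neighborhood and degree of a vertex $v$ are

$$N(v)=\{u: uv\equiv1 \pmod m\},\qquad d(v)=|N(v)|.$$

A self-loop therefore counts once. A vertex is *isolated* if $d(v)=0$, that is, if it has no inverse modulo $m$. Let $\rho(m)$ be the proportion of isolated vertices in $G_m$, and put

$$D(n)=\rho(n)+\rho(n+2).$$

An integer $n\ge2$ is *positive* if $n$ and $n+2$ are both prime, and *negative* otherwise.

A GIN with $L$ layers computes the vertex embeddings

$$h_v^0=[1],\qquad h_v^k=F_k\Big((1+\varepsilon_k)h_v^{k-1}+\sum_{u\in N(v)}h_u^{k-1}\Big)\quad(1\le k\le L). \tag{1}$$

The maps $F_k$ and the real numbers $\varepsilon_k$ are arbitrary, but are the same for all vertices and all graphs. The model in [7] has $L=2$, $\varepsilon_k=0$ and $F_k=\mathrm{ReLU}\circ\mathrm{MLP}_k$.

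The graph embedding $z(G_m)$ is the mean of $h_v^L$ over the vertices of $G_m$. The SiameseGIN score is the difference of the two logits of a linear classifier applied to the two graph embeddings. Thus

$$S_{\mathrm{GIN}}(n)=w_1\cdot z(G_n)+w_2\cdot z(G_{n+2})+b \tag{2}$$

for fixed vectors $w_1,w_2$ and a fixed real number $b$. On a range containing both classes, $\mathrm{AUC}=1$ means that every positive instance scores strictly higher than every negative instance.

### 2.2 SiameseGIN - Mathematical Justification

The following statement contains [7, Theorem 2], since the conditions $N_1>16$ and $N_2<N_1^2/16-2$ assumed there imply the range conditions below.

**Theorem 1** (Decision Score and Separation).
There are constants $\alpha,\beta,\gamma$, depending only on the model parameters, such that for all $n\ge 2$

$$S_{\mathrm{GIN}}(n)=\alpha\rho(n)+\beta\rho(n+2)+\gamma. \tag{3}$$

In particular, $S_{\mathrm{GIN}}(n)=\alpha D(n)+\gamma$ when $\alpha=\beta$. If $\alpha=\beta<0$, $N_1>0$ and $N_2\le N_1^2/4-2$, then every positive $p$ and every negative $q$ in $[N_1,N_2]$ satisfy

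$$S_{\mathrm{GIN}}(p)>\frac{2\alpha}{N_1}+\gamma>S_{\mathrm{GIN}}(q).$$

Hence $\mathrm{AUC}=1$, whatever the value of $\gamma$.

**Proof of Theorem 1.** Part 1 computes the score and Part 2 separates the classes.

**Part 1.** Inverses are unique and mutual. Hence every vertex has degree $0$ or $1$, and its neighbor, if it has one, has the same degree. Induction on $k$ in (1) therefore gives $h_v^k=c_k(d(v))$, where

$$c_0(d)=[1],\qquad c_k(d)=F_k\big((1+\varepsilon_k+d)\,c_{k-1}(d)\big).$$

This recursion does not involve $m$. With $\Delta=c_L(0)-c_L(1)$, averaging over the vertices gives $z(G_m)=c_L(1)+\rho(m)\Delta$. Substitution in (2) gives (3), with $\alpha=w_1\cdot\Delta$, $\beta=w_2\cdot\Delta$ and $\gamma=(w_1+w_2)\cdot c_L(1)+b$.

**Part 2.** One of $q$ and $q+2$ is a composite number $m\le (N_1/2)^2$, so it has a divisor $a$ with $1<a\le N_1/2$. The vertices $0,a,2a,\dots,m-a$ share the factor $a$ with $m$, so they are isolated, and they make up exactly $1/a$ of the vertices of $G_m$. The other graph of the pair also has an isolated vertex, namely $0$. Modulo a prime, $0$ is the only isolated vertex. Therefore

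$$D(p)=\frac1p+\frac1{p+2}<\frac2{N_1}\le\frac1a<D(q). \tag{4}$$

Multiplying by $\alpha<0$ and adding $\gamma$ completes the proof. ∎

### 2.3 Logistic Regression - Mathematical Justification

Logistic regression on the features $\rho(n)$ and $\rho(n+2)$ has a score of the form (3) by definition. The case $\alpha=\beta=-1$ is [7, Theorem 3], and (4) shows that the bias $2/N_1$ separates the classes there. The same inequalities apply to unequal coefficients.

**Proposition 1** (Unequal Coefficients).
Let $A,B>0$ and $\lambda=\min(A,B)/(A+B)$. If $N_1>0$ and $N_2\le\lambda^2N_1^2-2$, then the score $-A\rho(n)-B\rho(n+2)+\gamma$ ranks every positive $p\in[N_1,N_2]$ strictly above every negative $q\in[N_1,N_2]$.

**Experimental setting.** The trained logistic regression in [7] has $A=1.5002$ and $B=1.8230$, so it is not covered by the equal-weight theorem. Here $\lambda>0.45$, and Proposition 1 guarantees perfect ranking for $4001\le n\le 3{,}200{,}000$.

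**Proof of Proposition 1.** The divisor in Part 2 can now be chosen with $1<a\le\lambda N_1$. Hence

$$\frac Ap+\frac B{p+2}<\frac{A+B}{N_1}\le\frac{\min(A,B)}a<A\rho(q)+B\rho(q+2).\qquad∎$$

### 2.4 Perfect Threshold Separation

The threshold $2/N_1$ in (4) does not depend on $N_2$. It therefore serves all validation and test ranges inside $[N_1,N_1^2/4-2]$ at once, which recovers [7, Lemma 3]. The score of an observed positive instance can be used in the same way.

**Proposition 2** (Threshold Transfer).
Suppose that $\alpha=\beta<0$ and that $p_0$ is a positive instance. An integer $n\in[p_0,\,p_0^2/4-2]$ is positive if and only if $S_{\mathrm{GIN}}(n)\ge S_{\mathrm{GIN}}(p_0)$.

**Experimental setting.** The selected model in [7] has $\alpha=\beta=-24.2369$, and its validation range $[4001,7000]$ begins with the positive instance $p_0=4001$. Assume exact arithmetic and the usual ROC convention, in which the cutoffs are observed scores and a score equal to the cutoff is classified as positive. The only such cutoff with no validation error is $S_{\mathrm{GIN}}(4001)$. By Proposition 2, it makes no error for $4001\le n\le4{,}001{,}998$. This covers every interval in [7, Table 3], the last of which ends at $1{,}000{,}850$. The original range condition with $N_1=4001$ reaches only $1{,}000{,}498$.

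**Proof of Proposition 2.** If $n\ge p_0$ is positive, then $D(n)=1/n+1/(n+2)\le D(p_0)$, so $S_{\mathrm{GIN}}(n)\ge S_{\mathrm{GIN}}(p_0)$. If $n$ is negative, Theorem 1 with $N_1=p_0$ gives $S_{\mathrm{GIN}}(n)<S_{\mathrm{GIN}}(p_0)$. ∎

## 3 Discussion

Table 1 compares the two proofs. Part 1 is a shorter form of the original argument, while Part 2 removes several of its steps altogether.

**Table 1.** The proof of [7, Theorem 2] and the proof of Theorem 1.

| Step | Proof in [7] | Present proof |
|---|---|---|
| Embeddings | Three vertex types, merged into two cases and followed through each layer (Lemma 4) | One recursion in the degree |
| Composite numbers | $\rho(m)\ge 1/\sqrt m-1/m$ (Lemma 1) | $\rho(m)\ge1/a$, with no error term |
| Separation | Two uses of the monotonicity of $1/\sqrt x-1/x$, then $4/N_1-16/N_1^2>3/N_1$ (Lemma 2) | The single line (4) |
| Range | $N_1>16$ and $N_2<N_1^2/16-2$ | $N_2\le N_1^2/4-2$ |

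The constant $1/4$ is close to the best possible. The numbers $71$, $73$ and $1367$ are prime, and $1369=37^2$, so

$$D(1367)=\frac1{1367}+\frac1{37}<\frac1{36}<\frac1{71}+\frac1{73}=D(71).$$

The negative instance $1367$ thus outranks the positive instance $71$. Since $1369<0.272\cdot71^2$, the constant $1/4$ in Theorem 1 cannot be replaced by $0.272$, even under the condition $N_1>16$.

## 4 Limitations

As in [7], the negative sign of the coefficients is a hypothesis, and we do not prove that training produces it. The results concern exact arithmetic on finite ranges and have no bearing on the infinitude of twin primes. No new experiments were performed, and the trained parameters quoted above come from [7].

## 5 Future work

It would be useful to find conditions on the loss and the optimizer that force $\alpha<0$. One may also ask for the best range in Proposition 1 when the coefficients are unequal.

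## 6 Conclusions

The SiameseGIN separation theorem follows from two elementary facts. Message passing on a modular-inverse graph depends only on the degree of a vertex, and a divisor $a>1$ forces at least $1/a$ of the vertices to be isolated. These facts give the full theorem, with an explicit threshold, on a range about four times as long.

## References

[1] G. H. Hardy and J. E. Littlewood, Some problems of 'Partitio numerorum'; III: On the expression of a number as a sum of primes, *Acta Math.* 44 (1923), 1–70.

[2] Y. Zhang, Bounded gaps between primes, *Ann. of Math.* 179 (2014), 1121–1174.

[3] J. Maynard, Small gaps between primes, *Ann. of Math.* 181 (2015), 383–413.

[4] K. Xu, W. Hu, J. Leskovec and S. Jegelka, How powerful are graph neural networks?, *International Conference on Learning Representations*, 2019.

[5] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe, Weisfeiler and Leman go neural: Higher-order graph neural networks, *AAAI Conference on Artificial Intelligence*, 2019.

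[6] M. Grohe, The logic of graph neural networks, arXiv:2104.14624, 2021.

[7] T. Weissblat, Learning twin primality from pairs of modular-inverse graphs, arXiv:2611.40574, 2026.

[8] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko and J. Van den Bussche, The Boolean power of ReLU, arXiv:2608.12617, 2026.

[9] W. Sierpiński, *Elementary Theory of Numbers*, 2nd ed., edited by A. Schinzel, North-Holland, 1988.
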